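# Non-stationary Continuum-armed Bandits with Many Hyperparameters: The Exact Rate of Coordinate-wise Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online systems have many interacting hyperparameters whose best values change over time. Lu et al. (WSDM 2022) cast the tuning of one hyperparameter as a non-stationary continuum-armed bandit and left joint tuning open. With $d$ hyperparameters, regret against the global optimum becomes nearly linear as $d$ grows. We study the guarantee that separate tuning aims for: every hyperparameter should have small dynamic regret given the values of the others. For Lipschitz rewards with arbitrary interactions, $T$ rounds, $\Gamma$ stationary epochs and every fixed $d\ge4$, we prove that the minimax value of this coordinate-wise regret is

$$\widetilde\Theta\Big(\Gamma^{\frac{d+5}{4d+14}}\;T^{\frac{3d+9}{4d+14}}\Big).$$

The exponent of $T$ increases with $d$ but stays below $3/4$. Our method attains this rate without knowing $\Gamma$. It confines a fine local search to a region found by coarse sampling and mapping. We also determine the rate when any $k\le d/4$ hyperparameters may be changed together.

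**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** continuum-armed bandits, non-stationary environments, hyperparameter optimization, local search

## 1 INTRODUCTION

Retrieval and advertising systems are controlled by truncation thresholds, mixing weights and similar hyperparameters. Traffic changes, so these values must be tuned while the system is serving users. Lu et al. [13] modelled a single hyperparameter as an arm in $[0,1]$ with a Lipschitz mean reward. They gave dynamic regret bounds of order $\Gamma^{1/4}T^{3/4}$, and the optimal order is now known to be $\Gamma^{1/3}T^{2/3}$ [14].

There are two obvious ways to handle $d$ hyperparameters. The first treats a whole configuration as one arm. Its regret is $\Omega(T^{(d+1)/(d+2)})$ even without changes [5, 12].

The second, mentioned in the conclusion of [13], runs one tuner per hyperparameter. The hope is that each hyperparameter stays nearly optimal given the others. However, each tuner is itself a source of non-stationarity for the rest. For example, two copies of a deterministic tuner that receive the same rewards always choose the same value, a synchronization effect familiar from algorithmic pricing [8]. If the mean reward is $(1+x_1-x_2)/2$, one of them loses at least $1/4$ in every round.

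In this paper, we determine how well a joint tuner can meet the goal of separate tuning. Each round is charged the largest gain available from resetting one hyperparameter to any value. We prove matching upper and lower bounds on the total charge, with the following exponents of $T$.

| Benchmark | $d=4$ | $d=5$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| Best configuration [5, 12] | $5/6$ | $6/7$ | $11/12$ | $1$ |
| Best change of one hyperparameter (this paper) | $7/10$ | $12/17$ | $13/18$ | $3/4$ |

## 2 RELATED WORK

Stationary Lipschitz bandits are solved by static [11] or adaptive [5, 12] discretization. For changing environments, Lu et al. [13] combined discretization with the forgetting estimators of [7], and Kang et al. [10] combined it with restarts. Nguyen et al. [14] obtained the optimal dynamic regret without knowing the amount of change. All these works compete with the global optimum. We adopt the idea of launching tests of random lengths from [3, 16, 18].

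Our benchmark is the Nash gap of the deployed configuration in a game whose players share one payoff. For finite potential games with $A$ actions per player, Song et al. [15] find an $\varepsilon$-equilibrium by coordinate ascent with about $A/\varepsilon^3$ samples. Running their method on a grid and then committing gives regret $T^{4/5}$ in our stationary problem. Dong et al. [6] obtain Nash regret $T^{4/5}$ for finite games with decentralized players.

For changing potential games, Jiang et al. [9] obtain a bound that scales as $A^{1/5}T^{4/5}$, which gives $T^{5/6}$ after discretization. They let tests interrupt one another, as we do. They also identify a central obstacle: a configuration under test may have a large gap of its own. To our knowledge, the minimax exponent for Lipschitz rewards was not known for any $d\ge2$.

The dependence on $d$ is related to noiseless local search. Aldous [2] showed that random sampling followed by descent needs about the square root of the size of the search space. Hidden paths give lower bounds on grids [1, 19]. Warm starts and trapping regions are used to find stationary points in low dimension [4, 17]. We borrow all these ideas. In our problem, however, a move may cross the whole cube, the cost of a measurement depends on its precision, and every measurement incurs regret.

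## 3 PRELIMINARY

The arm set is $X=[0,1]^d$. In round $t\in[T]$, the learner pulls $x_t\in X$ and receives a reward in $[0,1]$ whose conditional mean is $\mu_t(x_t)$. The horizon $T\ge3$ is known. The functions $\mu_t$ are fixed in advance and satisfy two assumptions.

- They are Lipschitz: $|\mu_t(x)-\mu_t(y)|\le\|x-y\|_\infty$.
- The rounds split into at most $\Gamma\le T$ intervals, called *epochs*, on each of which $\mu_t$ does not change.

Fix $k\ge1$. Two arms are *neighbors*, written $x\sim y$, if they differ in at most $k$ coordinates. The *coordinate-wise dynamic regret* is

$$\mathrm{CR}(T)=\sum_{t=1}^T\Big[\max_{y\sim x_t}\mu_t(y)-\mu_t(x_t)\Big].$$

We call the summand the *gap* of $x_t$. For $d=k=1$, this is the dynamic regret of [13]. For $k=1$, it bounds the dynamic regret of each hyperparameter given the others.

We assume $d\ge4k$ and define

$$D=\binom dk,\qquad \gamma=\frac{2(k+2)}{d+k+4},\qquad \theta=1-\frac1{k+3-\gamma}.$$

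For $k=1$, this gives $\theta=(3d+9)/(4d+14)$.

The assumption $d\ge4k$ implies $\gamma\le(k+1)/(2k+1)$, and hence $\gamma(k+2)\le k+1$. Let $\varepsilon\in(0,1]$, $\Delta\in[\varepsilon^\gamma,2\varepsilon^\gamma]$ and $C=\varepsilon^{\gamma-k-2}=\varepsilon^{-\theta/(1-\theta)}$. Then

$$\Delta\varepsilon^{-(k+2)}\le2C,\qquad \Delta^{-(d+k+2)/2}\le C,\qquad \Delta^{-(k+1)}\varepsilon^{-1}\le C.\tag{1}$$

The first two inequalities are tight up to factors depending on $d$.

## 4 METHOD

We first present a local search whose cost is governed by the number of improvements it makes. We then refine it so that only a few improvements are made at high precision.

### 4.1 Local Search with Leased Tests

The search has a *precision* $\rho\in(0,1]$ and a *region* $S\subseteq X$. It maintains an *incumbent* $z\in S$ and a *level* $\ell$, which is a lower estimate of the incumbent's mean.

A *test* is an arm together with the rewards collected for that test. Let $\hat\mu_N$ be the average of its latest $N$ rewards, and let $\beta=\sqrt{2\ln T}$. Optimizing over the available $N$, define

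$$\mathrm{Lo}=\max_N\big(\hat\mu_N-\beta/\sqrt N\big),\qquad \mathrm{Up}=\min_N\big(\hat\mu_N+\beta/\sqrt N\big).$$

There is one *base test*, and further tests are launched at random. Each launch has a *scale* $m\in\{1,4,16,\dots\}$ with $m\le\rho^{-2}$, and a *lease* of $2m$ rounds. The launched test expires after the next $2m$ rounds, whether or not it is served in them.

Launched tests are either *trials*, which look for improvements, or *probes*, which look for changes. Probes compare rewards with a function $\bar U$ defined in Section 4.2.

A *mutation* of $x$ chooses $k$ coordinates uniformly at random and redraws them uniformly from $[0,1]$. We always mutate the arm just pulled, even if it is worse than the incumbent. Thus an arm that is pulled often and has a large gap is likely to reveal a better neighbor.

**Algorithm 1: One round of local search**

1. Serve the most recently launched test that remains, or the base test if there is none. Pull its arm $x_t$ and record the reward.
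2. If the test is a probe, raise an *alarm* when $\mathrm{Lo}\ge\bar U(x_t)$, and in either case end the round.
3. If $\mathrm{Lo}\ge\ell+\rho$, make a *promotion*: $z\leftarrow x_t$ and $\ell\leftarrow\mathrm{Lo}$.
4. If $\mathrm{Up}<\ell-2\rho$, the test *falls* and is removed.
5. Draw a mutation $y$ of $x_t$. Choose at most one of the following mutually exclusive outcomes. For each scale $m$:
   - with probability $\rho/(32\sqrt m)$, launch a trial of scale $m$ at $y$, provided $y\in S$;
   - if probes are enabled, with probability $\rho/(32m)$, launch a probe of scale $m$ at $y$.

Given the past, the expected lease launched in a round is at most

$$\sum_m\frac{\rho\sqrt m}{16}+\sum_m\frac{\rho}{16}\le\frac18+\frac{\rho\,(1+\log_2(1/\rho))}{16}\le\frac14.\tag{2}$$

### 4.2 Adaptive Confinement

At precision $\varepsilon$, a promotion costs about $\varepsilon^{-(k+1)}$, and there may be $1/\varepsilon$ promotions. We reduce this number to $O(\Delta/\varepsilon)$ by using a coarser precision $\Delta$.

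The method runs in *cycles* $n=1,2,\dots$, with

$$\varepsilon=(n/T)^{1-\theta},\qquad\Delta=1/\lfloor\varepsilon^{-\gamma}\rfloor,\qquad M=\lceil\Delta^{-(d+k)/2}\rceil.$$

Partition $X$ into cubic *cells* of side $\Delta$. Two cells are *adjacent* if their indices differ in at most $k$ coordinates. In particular, each cell is adjacent to itself. Algorithm 1 is used in two ways.

- **Evaluate$(y)$** uses $\rho=\Delta$, $S=X$ and a fresh base test at $y$. It stops when this test falls or has $\lceil\beta^2/\Delta^2\rceil$ rewards. It records the test's final value of $\mathrm{Up}$ as $U(y)$.
- **Climb$(S)$** uses $\rho=\varepsilon$ and a base test at the incumbent, started afresh after every promotion. It raises an alarm if the base test falls. It stops once the level has risen by at least $9\Delta$.

**Algorithm 2: One cycle of Sample–Climb–Map–Climb (SCMC)**

Set $\ell=0$ and choose $z$ arbitrarily. Then run four *phases*.

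1. **Sample.** Draw $M$ independent uniform arms and evaluate them.
2. **Climb.** Run Climb$(X)$.
3. **Map.** Call a cell *open* if it contains the current $z$, or if its center has been evaluated in this phase and has $U\ge\ell-2\Delta$ for the current $\ell$. While an unevaluated cell is adjacent to an open cell, evaluate its center. Raise an alarm rather than exceed $3DM\ln T$ evaluations.
4. **Confined climb.** Let $S$ be the union of the open cells. On each evaluated cell, set $\bar U=U(\text{center})+\Delta$. Run Climb$(S)$ with probes enabled.

All tests are discarded when a phase ends. An alarm, or the completion of Phase 4, ends the cycle.

Every evaluation ends with $U\le\ell+3\Delta$. Indeed, either the test fell, or its full window gives $\mathrm{Up}\le\mathrm{Lo}+2\Delta<\ell+3\Delta$. The level never decreases within a cycle. Hence, throughout Phase 4 and in any environment, every neighbor $y$ of a point of $S$ satisfies

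$$\bar U(y)\le\ell+4\Delta,\qquad\text{and}\qquad\bar U(y)<\ell-\Delta\ \text{ if }y\notin S.\tag{3}$$

**Theorem 4.1.** *Let $d\ge4k$. Without knowing $\Gamma$, SCMC satisfies*

$$\mathbb E[\mathrm{CR}(T)]\le\widetilde O\big(D\,\Gamma^{1-\theta}T^\theta\big),$$

*where $\widetilde O$ hides a constant depending only on $k$ and a fixed power of $\log T$.*

**Remark 4.1.** SCMC stores only the cells that it evaluates. Its running time is polynomial in $T$ and $d^k$, although it is not constant per round as in [13].

The rate cannot be improved, even if $\Gamma$ is known.

**Theorem 4.2.** *Let $d\ge4k$. There is $c_d>0$ such that, for all $1\le\Gamma\le T$ and every learner, some environment with Bernoulli rewards and at most $\Gamma$ epochs has*

$$\mathbb E[\mathrm{CR}(T)]\ge c_d\,\Gamma^{1-\theta}T^\theta.$$

**Remark 4.2.** The exponent balances two costs per epoch. Sampling and mapping cost $\Delta^{-(d+k+2)/2}$, and climbing costs $\Delta\varepsilon^{-(k+2)}$. The lower bound constructs an environment in which the learner must pay for one or the other.

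## 5 ANALYSIS

### 5.1 Proof of Theorem 4.1

Let $\mathcal E$ be the event that both of the following hold.

- For every test and every $N$ consecutive rewards of it, their average differs from the average of their means by less than $\beta/\sqrt N$.
- For every cycle, with first round $s$, the set on which $\mu_s$ exceeds its values at all $M$ sampled arms has volume at most $3\ln T/M$.

A window of rewards is specified by its first round and its length, and the test served in a round is determined by the past. The Hoeffding–Azuma inequality therefore bounds the failure probability of the first condition by $2T^2e^{-2\beta^2}=2T^{-2}$.

For a uniform arm $y$ and $v\le1$, the set $\{\mu_s>\mu_s(y)\}$ has volume at most $v$ with probability at least $v$. So the second condition fails with probability at most $T^{-3}$ per cycle. Hence $\Pr(\mathcal E^c)\le3T^{-2}$.

**Lemma 1.** *On $\mathcal E$, at most $\Gamma$ cycles are started.*

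*Proof.* It suffices to show that a cycle cannot start and end within one epoch. Suppose that it does, and let $\mu$ be the mean function of that epoch.

Every test at an arm $y$ has $\mathrm{Lo}<\mu(y)<\mathrm{Up}$. Thus $\mu(z)\ge\ell$ throughout, and the base test of a climb never falls.

Let $\ell_1$ be the level after Phase 1. Every sampled arm has mean at most $\ell_1+3\Delta$, and $\ell\ge\ell_1+9\Delta$ during Phase 3. If a center has $U\ge\ell-2\Delta$, then its test did not fall. It therefore received all its rewards, and its mean exceeds $U-2\Delta$.

It follows that $\mu\ge\ell-5\Delta\ge\ell_1+4\Delta$ on every open cell, including the cell of $z$. By the volume condition, at most $3\Delta^{-d}\ln T/M$ cells are ever open. Each has at most $D\Delta^{-k}$ adjacent cells. So Phase 3 needs at most $3DM\ln T$ evaluations and raises no alarm.

In Phase 4, $\mu\le\bar U$ on all evaluated cells, so no probe raises an alarm. Also $\ell\le\mu(z)\le\bar U(z)$. By (3), applied at the start of the phase, the level can rise by at most $4\Delta$. Thus the phase never ends, a contradiction. □

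For a phase $f$, let $\rho_f$, $T_f$, $P_f$ and $V_f$ denote its precision, duration, number of promotions and number of evaluations. Let $\rho_t$ be the precision in round $t$. Since $\rho_t^{-2}\le T$, there are at most $J=1+\log_4T$ scales.

Call a round *ordinary* if it does not serve a probe and is not the last round of a phase. Probes receive an expected lease of at most $J\rho_t$ per round. So the other rounds contribute at most $\mathbb E\sum_f(1+J\rho_fT_f)$ to the expected regret.

In an ordinary round, let $\ell_t$ be the level after Step 3. The gap is $a_t+b_t$, where

$$a_t=\ell_t-\mu_t(x_t),\qquad b_t=\max_{y\sim x_t}\mu_t(y)-\ell_t.$$

**Lemma 2.** *Summing over ordinary rounds,*

$$\mathbb E\sum_ta_t\le\widetilde O\Big(\sqrt{\Gamma T}+\mathbb E\sum_f\Big[\rho_fT_f+\frac{V_f+P_f+1}{\rho_f}\Big]\Big).$$

*Proof.* Since $a_t\le1$, the event $\mathcal E^c$ contributes $O(1)$. On $\mathcal E$, consider a test that is served in $N$ ordinary rounds of one epoch.

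If $N\ge2$, the test did not fall in the $(N-1)$-th of these rounds. The level is nondecreasing, so $a_t\le2\rho+2\beta/\sqrt{N-1}$ in the first $N-1$ of them. Thus, for any $N\ge1$, this test–epoch pair contributes at most $2\rho N+3\beta\sqrt N$. We sum $\sqrt N$ over three kinds of pairs.

- For a base test and the first epoch in which it is served, $\sqrt N\le\rho N+1/\rho$. Phase $f$ has at most $V_f+P_f+1$ base tests.
- For a trial and the first epoch in which it is served, $\sqrt N\le\sqrt{2m}$. The launch in round $t$ contributes at most $J\rho_t$ in conditional expectation.
- In any other pair, the test is present at the first round of the epoch. A trial of scale $m$ is launched with probability at most $1/(32m)$ per round, because $\rho\le m^{-1/2}$. So the expected number of trials present in a fixed round is at most $J$, and there are at most $\Gamma(J+1)$ such pairs in expectation. By the Cauchy–Schwarz and Jensen inequalities, they contribute at most $\sqrt{\Gamma(J+1)T}$. □

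We next bound $b_t$. Call a launch of scale $m$ at arm $y$ in round $t$ *decisive* if rounds $t,\dots,t+2m$ lie in one epoch and

$$\mu_t(y)-\frac{2\beta}{\sqrt m}\ \ge\ \begin{cases}\ell_t+\rho_t&\text{for a trial,}\\ \bar U(y)&\text{for a probe.}\end{cases}$$

Let $W_t=\rho_t^{-(k+1)}$ if round $t$ launches a decisive trial. Let $W_t=\Delta^{-(k+1)}/\varepsilon$ if it launches a decisive probe. Otherwise let $W_t=0$. Finally, let $u_t$ be the number of rounds from $t$ to the end of its epoch, inclusive.

**Lemma 3.** *In every ordinary round, with $\mathbb E_t$ denoting expectation given the history before Step 5,*

$$b_t\le\widetilde O\big(\rho_t+u_t^{-1/2}+D\,\mathbb E_t[W_t]\big).$$

The proof is given in Appendix A.

**Lemma 4.** *With $\varepsilon$ and $\Delta$ taken from the cycle containing $f$,*

$$\mathbb E\sum_tW_t\le O(1)+2J\,\mathbb E\sum_f\Big[\frac{P_f+1}{\rho_f^{k+1}}+\frac{\mathbb 1[f\text{ is a Phase 4}]}{\varepsilon\Delta^{k+1}}\Big].$$

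*Proof.* Call a launch of scale $m$ in round $t$ *clear* if the leases launched in rounds $t+1,\dots,t+2m-1$ total at most $m$. By (2) and Markov's inequality, a launch is clear with conditional probability at least $1/2$. It therefore suffices to count clear launches and multiply by two. For a fixed $m$, their intervals $(t,t+2m]$ are disjoint, since a second lease of length $2m$ would violate clearness.

On $\mathcal E$, the interval of a clear decisive trial contains a promotion in its phase or the end of that phase. Suppose otherwise. Then the level stays fixed, and the trial cannot fall because $\mathrm{Up}>\mu_t(y)>\ell$. Only later launches take priority over it, so it receives at least $m$ rewards. At the $m$-th reward, $\mathrm{Lo}>\mu_t(y)-2\beta/\sqrt m\ge\ell+\rho$, which forces a promotion.

Likewise, a clear decisive probe raises an alarm within its interval unless the phase has already ended. So, for each scale, phase $f$ has at most $P_f+1$ clear decisive trials and at most one clear decisive probe. Finally, $W_t\le C\le T$ by (1), so $\mathcal E^c$ contributes $O(1)$. □

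We now complete the proof. Since $\sum_tu_t^{-1/2}\le2\sqrt{\Gamma T}$, Lemmas 2–4 give

$$\mathbb E[\mathrm{CR}(T)]\le\widetilde O\Big(D\sqrt{\Gamma T}+\mathbb E\sum_f\Big[\rho_fT_f+\frac{V_f}{\rho_f}+D\frac{P_f+1}{\rho_f^{k+1}}+D\frac{\mathbb 1[f\text{ is a Phase 4}]}{\varepsilon\Delta^{k+1}}\Big]\Big).$$

In Phases 1 and 3, $T_f$ is at most $V_f\lceil\beta^2/\Delta^2\rceil$ plus the total lease launched. By (2), the expected sum of $\rho_fT_f$ over these phases is therefore $\widetilde O(\mathbb E\sum_fV_f/\rho_f)$.

These phases have $V_f\le3DM\ln T$ and $P_f\le1/\Delta$. Phases 2 and 4 have $V_f=0$ and $P_f\le9\Delta/\varepsilon+1$. By (1) and $\varepsilon\le\Delta$, cycle $n$ is thus charged

$$\widetilde O\big((n/T)^{1-\theta}\cdot\text{its duration}+D\,(T/n)^\theta\big).$$

On $\mathcal E$, Lemma 1 gives $n\le\Gamma$, so the charges sum to $\widetilde O(D\Gamma^{1-\theta}T^\theta)$. They always sum to $\widetilde O(DT)$, so $\mathcal E^c$ is negligible. Since $\sqrt{\Gamma T}\le\Gamma^{1-\theta}T^\theta$, the theorem follows. □

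### 5.2 Proof of Theorem 4.2

We first treat $\Gamma=1$ and $T$ larger than a constant depending on $d$. In this subsection, $O(\cdot)$ and $\asymp$ hide constants depending on $d$.

The environment is a hidden chain of plateaus. To advance, the learner must find a faint hint on its current plateau, search the plateau's surroundings, or sample a later plateau at random. We make all three options expensive.

**Parameters.** Let $\varepsilon=T^{-(1-\theta)}$. Choose a power of two $K$ with $\Delta=1/K\in[\varepsilon^\gamma,2\varepsilon^\gamma)$. Put

$$A=4(d+2),\quad\Lambda=d(A+1),\quad\kappa=\Lambda+d+1,\quad L=\Big\lfloor\frac{\Delta}{\kappa(d+1)\varepsilon}\Big\rfloor,\quad M=K^{(d+k)/2}.$$

Let $V$ be the smallest power of two that is at least $(\Delta/\varepsilon)^{k+1}$. Both $K$ and $L$ tend to infinity with $T$. The definitions of $\gamma$ and $\theta$ give

$$LV\asymp K^{(d-k)/2},\qquad\varepsilon T\asymp L\varepsilon^{-(k+1)}\asymp MK.\tag{4}$$

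We have $V\ge K^k$ because $\gamma(2k+1)\le k+1$, and $V\le K^{d-k}$ by (4). So the $K^d$ cells can be partitioned into congruent *boxes* of $V$ cells that are one cell wide in the first $k$ coordinates and span the cube in the last $k$. For a box $B$, let $B^\circ$ be the closed box obtained by moving each face inward by $\Delta/4$.

**The random chain.** For $j=1,\dots,L$, let the *entry* $y_j$ be the center of an independent uniform cell. Let $B_j$ be the box containing it.

For $j<L$, choose a uniform cell of $B_j$ and place the *exit* $w_j$ in it. The first $d-k$ coordinates of $w_j$ are those of the cell's center. Each of the last $k$ is chosen independently and uniformly from $\lceil\Delta/(4\kappa\varepsilon)\rceil$ fixed points, spaced $2\kappa\varepsilon$ apart in the middle half of the cell's side.

For $i=k,\dots,d-1$, the *stone* $s_{j,i}$ takes its first $i$ coordinates from $y_{j+1}$ and the rest from $w_j$.

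We define a sequence of *pieces*, each with a penalty function.

| Piece | Penalty at $x$ | Region |
|---|---|---|
| background | $\sum_i\min(\lvert x_i-y_{1,i}\rvert,\Delta)$ | none |
| plateau $j$ | $A\operatorname{dist}_1(x,B_j^\circ)$ | $B_j$ |
| hint $j$ | $A\operatorname{dist}_1(x,B_j^\circ)+\sum_{i\le d-k}\min(\lvert x_i-w_{j,i}\rvert,\varepsilon)+\sum_{i>d-k}\lvert x_i-w_{j,i}\rvert$ | $B_j$ |
| stone $(j,i)$ | $A\lVert x-s_{j,i}\rVert_1$ | the cell of $s_{j,i}$ |

The background is piece $0$. For each $j<L$ in turn, it is followed by plateau $j$, hint $j$ and stones $(j,k),\dots,(j,d-1)$. Plateau $L$ comes last.

Piece $n$ has *height* $n\kappa\varepsilon\le\Delta$. Its value is its height minus its penalty. Let $\Phi$ be the maximum of these values, and let rewards be Bernoulli with mean

$$\mu=\tfrac12+\Phi/(4\Lambda).$$

Every penalty is $\Lambda$-Lipschitz in the sup norm, and $-d\Delta\le\Phi\le\Delta$. So $\mu$ is admissible and lies in $[1/4,3/4]$. Outside its region, a piece has value at most $\Delta-A\Delta/4<-d\Delta$ and lies below the background.

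**Lemma 5.** *Measured in $\Phi$, every $x\notin B_L$ has gap at least $\varepsilon$. Every $x$ outside all regions has gap at least $\Delta/2$.*

*Proof.* Outside all regions, the background attains the maximum and $\|x-y_1\|_\infty\ge\Delta/2$. Resetting one coordinate to that of $y_1$ gains at least $\Delta/2$.

For the first claim, observe that every zero of a penalty, other than the last penalty, has a neighbor at which the next penalty is at most $d\varepsilon$. From a plateau, set the last $k$ coordinates to those of the exit. In every other case, some neighbor has next penalty zero.

Now suppose that $x\notin B_L$ has gap less than $\varepsilon$. Take a piece attaining $\Phi(x)$, and note that it is not the last piece. Its penalty is a sum of nonnegative one-coordinate terms, each of which vanishes somewhere. Each term must be less than $\varepsilon$ at $x$, since otherwise resetting that coordinate would gain $\varepsilon$. So $x$ is within $\varepsilon$, in sup norm, of a zero of the penalty.

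Apply to $x$ the move described above for that zero. This gives a neighbor of $x$ whose next penalty is at most $(d+\Lambda)\varepsilon$. The next height is larger by $\kappa\varepsilon$, so the gain is at least $\varepsilon$, a contradiction. □

**The rest of the chain is spread out.** For $j<L$, let $\mathcal F_j$ be generated by $y_1,\dots,y_j$ and $w_1,\dots,w_{j-1}$. Let $R_j^-$ be the union of the regions up to plateau $j$, which is determined by $\mathcal F_j$. Let $R_j^+$ be the union of the regions after hint $j$.

Given $\mathcal F_j$, the cell of $s_{j,i}$ is uniform on a set of at least $VK^k$ cells that depends only on $B_j$. Let $\omega_j(c)$ be the sum over $i$ of the conditional probabilities that this cell is $c$. Then

$$\omega_j(c)\le\frac d{VK^k},\qquad\mathbb E\,\omega_j(c)\le\frac d{K^d}.$$

Given $\mathcal F_j$, each later box is uniform among all boxes, and each later stone's cell is uniform among all cells. Hence

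$$\Pr(c\subseteq R_j^+\mid\mathcal F_j)\le p_j(c):=\omega_j(c)+\nu,\qquad\nu=\frac{L(V+d)}{K^d}\asymp\frac1M.\tag{5}$$

We write $p_j(x)$ for the value at the cell of $x$. Say that $j$ *overlaps* if $R_j^-\cap R_j^+\ne\emptyset$.

**Lemma 6.** *Each $j$ overlaps with probability $O(1/K)$. With probability $1-O(1/K)$, all cells $c$ satisfy $\sum_jp_j(c)=O(L/M)$.*

*Proof.* The probability of overlap is at most $\mathbb E\sum_{c\subseteq R_j^-}p_j(c)$. By (4), the terms $\nu$ contribute at most $L^2(V+d)^2/K^d=O(K^{-k})$.

On $B_j$ and the stones leading to it, the terms $\omega_j$ contribute at most $(V+d)d/(VK^k)=O(K^{-k})$. The earlier regions are independent of $B_j$, so on them these terms contribute at most $L(V+d)d/K^d=O(K^{-k})$ in expectation.

For the second claim, fix $c$ and let $Z=(VK^k/d)\sum_j\omega_j(c)$. This is a sum of independent variables in $[0,1]$. Since $d-k\ge3$, for large $T$ we have

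$$\mathbb EZ\le LVK^{k-d}=O(K^{-(d-k)/2})\le1/K.$$

Thus $\mathbb EK^Z\le\exp((K-1)\mathbb EZ)\le e$, and $\Pr(Z>d+1)\le eK^{-d-1}$. Take a union bound over the $K^d$ cells, and note that $1/(VK^k)\asymp L\nu\asymp L/M$. □

**The cost of passing one plateau.** Let $\alpha>0$ be a small constant. Say that round $t$ is *within budget $j$* if

$$\#\{s\le t:x_s\in B_j\}\le\alpha\varepsilon^{-(k+2)}\qquad\text{and}\qquad\sum_{s\le t:\ x_s\notin R_j^-}p_j(x_s)\le\alpha K^2.\tag{6}$$

These rounds form an initial segment of $[T]$. Whether $t$ belongs to it is determined by $\mathcal F_j$ and $x_1,\dots,x_t$.

Let $E_j$ be the event that $j$ does not overlap and at least $K^2$ rounds within budget $j$ pull an arm in $R_j^+$.

**Lemma 7.** *If $\alpha=\alpha(d)$ is small enough, then $\Pr(E_j)\le1/16$ for every $j<L$.*

*Proof.* Let $\Phi_j$ be the maximum of the pieces up to plateau $j$. Let $Q$ be the law under which the chain is drawn as before, but rewards are generated from $\Phi_j$. Under $Q$, given $\mathcal F_j$, the learner's trajectory is independent of the rest of the chain.

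By (5) and (6), the expected number under $Q$ of pulls in $R_j^+\setminus R_j^-$ within budget is at most $\alpha K^2$. In particular, $Q(E_j)\le\alpha$.

Say that $x\in B_j$ *meets the hint* if $|x_i-w_{j,i}|<\kappa\varepsilon$ for all $i>d-k$. Each of these exit coordinates is uniform on at least $1/(4\kappa\varepsilon)$ points that are at least $2\kappa\varepsilon$ apart. So a fixed $x$ meets the hint with conditional probability at most $(4\kappa\varepsilon)^k$. The expected number under $Q$ of such pulls within budget is therefore $O(\alpha\varepsilon^{-2})$.

We have $|\Phi-\Phi_j|\le(d+1)\Delta$ on $R_j^+$. Elsewhere, the difference is at most $\kappa\varepsilon$ at points that meet the hint, and zero at all other points. For means in $[1/4,3/4]$, the Bernoulli relative entropy is at most six times the squared difference.

Fix a chain for which $j$ does not overlap, and stop the history when budget $j$ is exhausted. By the chain rule, the relative entropy of its law under $Q$ with respect to its true law is at most

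$$6\,\mathbb E_Q\Big[\sum_{t\text{ within budget}}(\Phi-\Phi_j)^2(x_t)\ \Big|\ \text{chain}\Big].$$

Integrating over the non-overlapping chains gives $O(\Delta^2\alpha K^2+\varepsilon^2\alpha\varepsilon^{-2})=O(\alpha)$. The event $E_j$ is determined by the chain and the stopped history. Pinsker's and Jensen's inequalities now yield $\Pr(E_j)\le\alpha+O(\sqrt\alpha)$. □

**Conclusion for one epoch.** Let $\alpha'\le1/2$ be another small constant. Suppose that

$$\mathrm{CR}(T)\le\alpha'\varepsilon T/(4\Lambda)$$

and that the second conclusion of Lemma 6 holds. By Lemma 5, at most $\alpha'T$ pulls lie outside $B_L$. Also, at most $2\alpha'\varepsilon TK$ pulls lie outside all regions; call these *background pulls*. We discard two sets of indices.

- The boxes of non-overlapping indices are distinct from one another and from $B_L$. By (4), only $O(\alpha'L/\alpha)$ of them receive more than $\alpha\varepsilon^{-(k+2)}$ pulls.
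- The sum of $p_j(x_t)$ over all $j$ and all background pulls is $O(\alpha'\varepsilon TK\cdot L/M)=O(\alpha'LK^2)$. So only $O(\alpha'L/\alpha)$ indices have a sum exceeding $\alpha K^2/2$.

Choose $\alpha'$ so that at least half of the indices $j<L$ remain. Let $j$ be a remaining index that does not overlap.

The set $R_j^+\supseteq B_L$ receives at least $T/2\ge K^2$ pulls. Up to the $K^2$-th of these, the second sum in (6) is at most

$$\alpha K^2/2+K^2\max_cp_j(c)\le\alpha K^2,$$

because $\max_cp_j(c)=O(1/K)$. Hence $E_j$ occurs.

Thus at least half of the indices overlap or satisfy $E_j$. For large $T$, each index does so with probability at most $1/8$. By Markov's inequality, at least half of them do so with probability at most $1/4$. The second conclusion of Lemma 6 fails with probability at most $1/4$. Therefore

$$\mathbb E[\mathrm{CR}(T)]\ge\frac{\alpha'\varepsilon T}{8\Lambda}=\Omega(T^\theta).$$

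For horizons bounded by a constant, choose the mean to be the first coordinate or one minus the first coordinate, with equal probability. The first round has expected gap $1/2$, so the same order of bound holds.

**Several epochs.** Split the horizon into $\Gamma$ epochs of length at least $\lfloor T/\Gamma\rfloor$, and draw an independent instance for each. Within an epoch, the earlier history is only internal randomness of the learner. The total expected regret is $\Omega(\Gamma(T/\Gamma)^\theta)$, and some realization of the environment attains this bound. □

## 6 APPLICATION: MULTI-CHANNEL CANDIDATE GENERATION

Lu et al. [13] tune the truncation threshold of one candidate generator and note that deployed systems run several generators. Their thresholds interact, because the generators retrieve overlapping items that compete for the same ranking slots.

Suppose that there are $d\ge4$ thresholds and that the mean reward is Lipschitz and piecewise stationary. Under SCMC with $k=1$, the expected per-round gain from optimally resetting any one threshold is

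$$\widetilde O\big(d\,(\Gamma/T)^{(d+5)/(4d+14)}\big)\le\widetilde O\big(d\,(\Gamma/T)^{1/4}\big).$$

This includes the rounds spent on experiments and requires no model of the interactions.

Small coordinate-wise regret does not imply global optimality in general. It does so if each $\mu_t$ is a sum of functions on disjoint groups of at most $k$ thresholds. In that case the ordinary dynamic regret is at most $d\cdot\mathrm{CR}(T)$.

## 7 CONCLUSION AND FUTURE WORK

We have determined, up to logarithmic factors, the minimax coordinate-wise dynamic regret of Lipschitz bandits for every fixed $d\ge4k$. The rate is attained without knowing the number of changes. For $k=1$, its exponent remains below $3/4$ however many hyperparameters interact.

The range $k<d<4k$ remains open. For $k=1$ and $d\in\{2,3\}$, the exponent lies between $2/3$ and $7/10$. The lower bound comes from one dimension [11], and the upper bound follows from Theorem 4.1 by adding dummy coordinates. Our results are theoretical, and we have not evaluated SCMC empirically.

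## A PROOF OF LEMMA 3

Write $b=b_t$, $\rho=\rho_t$ and $\ell=\ell_t$. We may assume $b\ge80\beta\rho$, since otherwise the claim is immediate. Let $y^*\sim x_t$ satisfy $\mu_t(y^*)=\ell+b$. Because the round is ordinary, $x_t\in S$.

With probability at least $1/D$, the mutation selects a set of coordinates containing all those in which $y^*$ differs from $x_t$. We distinguish two cases and define a margin $h$ in each.

*Case 1: $y^*\in S$.* Set $h=b/20$. The region $S$ is either $X$ or a union of cells of side at least $\rho$. So, with probability at least $\rho^k/D$, the mutation $y$ lies in $S$ and within $\rho$ of $y^*$. Then

$$\mu_t(y)-(\ell+\rho)\ge b-2\rho\ge h.$$

*Case 2: $y^*\notin S$.* This can happen only in Phase 4, where $\rho=\varepsilon$. Set $h=\max(b,10\Delta)/20$ and apply (3).

- If $b\ge10\Delta$, every mutation $y$ within $h$ of $y^*$ has $\mu_t(y)-\bar U(y)\ge b-h-4\Delta\ge h$.
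- If $b<10\Delta$, then $h=\Delta/2$. Every mutation $y$ within $h$ of $y^*$ and in the same cell lies outside $S$. It has $\mu_t(y)-\bar U(y)\ge b-h+\Delta\ge h$.

In both subcases, such a mutation occurs with probability at least $h^k/D$.

In either case, $b/20\le h\le1/2$. Let $m$ be the smallest power of four with $2\beta/\sqrt m\le h$. Then $\sqrt m<4\beta/h\le1/\rho$, so $m$ is an available scale.

If $u_t\le2m$, then $b\le20h=O(\beta/\sqrt{u_t})$, and we are done. Otherwise, rounds $t,\dots,t+2m$ lie in one epoch. The mutations identified above then give a decisive trial in Case 1 and a decisive probe in Case 2, when launched at scale $m$.

In Case 1,

$$\mathbb E_t[W_t]\ge\rho^{-(k+1)}\cdot\frac{\rho^k}{D}\cdot\frac{\rho}{32\sqrt m}\ge\frac{h}{128\,\beta D}.$$

In Case 2, using $h\ge\Delta/2$,

$$\mathbb E_t[W_t]\ge\frac{\Delta^{-(k+1)}}{\varepsilon}\cdot\frac{h^k}{D}\cdot\frac{\varepsilon}{32m}\ge\frac{h}{2^{k+10}\beta^2D}.$$

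Since $b\le20h$, the lemma follows. □
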